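# How Much Overfitting Can Hide Behind Small Unique Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional sample information measures how much predictions on fresh inputs change when one training example is removed. We determine how much overfitting is compatible with an average information $u$, for classifiers of VC dimension $d$ trained on $n$ examples. When the random seed is held fixed, the largest expected generalization gap is of order
$$\Big(\frac{d^2u}{n}\,\log\Big(e+\frac{1}{u\sqrt{nd}}\Big)\Big)^{1/3}$$
throughout the range where this lies between constant multiples of $(d/n)\log(en/d)$ and $\sqrt{d/n}$. An empirical risk minimizer attains this rate, including the logarithm. We also find the optimal bounds on the second moment and on the tail, which is cubic. When predictions are averaged over the seed, the exponent of $u$ drops from $1/3$ to $1/(2d+2)$. Information exponentially small in $d$ is then compatible with the largest gap that uniform convergence allows.

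## 1 Introduction

One way to see what a model took from a training example is to retrain without it and compare predictions on fresh inputs. Harutyunyan (2023, Chapter 3) turns this comparison into a measure of unique information, called functional sample information (F-SI), and names generalization bounds among its intended uses. The bounds proved later in that dissertation rely on other quantities. Both the functional conditional mutual information bounds and the stability bounds of its Chapter 4 inspect the prediction on the swapped example itself. Its Section 4.3 explains why: an algorithm that stores the training set and predicts a constant elsewhere overfits, although its test predictions reveal nothing.

That algorithm needs enough capacity to store the sample. Here we limit the VC dimension to $d$ and ask for the best bound that F-SI can then give. Uniform convergence gives $\sqrt{d/n}$. The established way to exploit stability in addition is to show that the output concentrates, and then apply uniform convergence to a small ball (Liu et al., 2017). With average F-SI equal to $u$, this leads to $\sqrt{du}$, up to logarithms. At $u=1/n$, where a typical test prediction hinges on a bounded number of examples, it gains nothing. We show that the true worst case at this value is $(d/n)^{2/3}\log^{1/3}(en/d)$.

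### 1.1 Preliminaries

Let $\mathcal W\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$. We take $\mathcal X$ and $\mathcal W$ countable to avoid measurability questions. The training set $S$ consists of $n\ge d\ge1$ i.i.d. examples $Z_i=(X_i,Y_i)$, and $S_{-i}$ omits $Z_i$. For the 0-1 loss $\ell$, let $R(w)$ and $r_S(w)$ be the population and empirical risks, and put $g(w)=R(w)-r_S(w)$. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and
$$\rho(w,w')=\|w-w'\|^2=P_X(w\ne w').$$

An algorithm $A$ with an independent seed $\xi$ outputs hypotheses $W=A(S,\xi)$ and $W_{-i}=A(S_{-i},\xi)$ in $\mathcal W$. Its generalization gap is $G=g(W)$.

**Unique information with a fixed seed.** Define
$$U=\frac1n\sum_{i=1}^n\mathbb E\,\rho(W,W_{-i}).$$
By the formula in Section 3.3 of the dissertation, this is twice the average smooth F-SI, with unit smoothing, of the algorithm run with a fixed seed.

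**Unique information with the seed averaged out.** For a stochastic algorithm, smooth F-SI is the KL divergence between the two laws of the noisy prediction at a test input. These laws are determined by $p_s(x)=\mathbb E_\xi[A(s,\xi)(x)]$. After adding unit Gaussian noise, the divergence between Bernoulli predictions with means $p$ and $p'$ is of order $(p-p')^2$. Pinsker's inequality gives the lower bound, and the $\chi^2$ divergence is at most $2(e-1)(p-p')^2$. Up to absolute constants, the average F-SI is therefore
$$\bar U=\frac1n\sum_{i=1}^n\mathbb E\,\|p_S-p_{S_{-i}}\|^2 .$$
For deterministic algorithms, $\bar U=U$.

**Notation.** The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants. We set
$$L(x)=\log\Big(e+\frac1x\Big),\qquad \tau=\frac dn\log\frac{en}{d},\qquad \Phi(u)=\Big(\frac{d^2u}{n}\,L\big(u\sqrt{nd}\big)\Big)^{1/3}.$$

### 1.2 Our contributions

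Chapter 5 of the dissertation shows that an information measure may control the expected gap without controlling its square or a single draw. Section 2 gives bounds of all three kinds in terms of $U$, and Section 4 shows that they cannot be improved. Section 5 finds the optimal relation between $U$ and self-stability, and shows that our bounds cannot be obtained by passing through it. Section 6 treats $\bar U$.

The table lists the worst cases up to constants, within the ranges stated in the theorems. Proofs not given in the main text are in Appendix A.

| Constraint | Quantity | Worst case |
|---|---|---|
| $U\le u$ | expected gap | $\Phi(u)$ |
| $U\le u$ | expected squared gap | $1/n+\Phi(u)^2$ |
| $U\le u$ | probability that the gap exceeds $t$ | $\min\{1,\frac{d^2u}{nt^3}L(nt^2/d)\}+e^{-\Theta(nt^2)}$ |
| $U\le u$ | change of prediction at the removed example | $\sqrt{du}$ |
| $\bar U\le u$ | expected gap | $\sqrt{d/n}\,(nu)^{1/(2d+2)}$ |

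## 2 Generalization bounds with a fixed seed

**Theorem 2.1.** Let $u>0$. For every distribution and every algorithm with $U\le u$,
$$|\mathbb EG|\lesssim\Phi(u)+\tau,\tag{1}$$
$$\mathbb EG^2\lesssim \frac1n+\Phi(u)^2+\tau^2,\tag{2}$$
and for all $t\ge C\tau$,
$$\mathbb P(|G|\ge t)\le C\,\frac{d^2u}{nt^3}\,L\Big(\frac{nt^2}{d}\Big)+3e^{-nt^2/32}.\tag{3}$$

A small value of $U$ says that removing an example changes the classifier *slightly*. This alone is not enough, since the change may occur exactly at the removed example. The proof converts slight changes into *rare* changes by rounding the output.

**Lemma 2.2.** For every $\eta\in(0,1]$ there is a random map $\pi:\mathcal W\to\mathcal W$ such that, almost surely, $\rho(w,\pi(w))\le\eta$ for all $w$, and
$$\mathbb P\big(\pi(w)\ne\pi(w')\big)\le\frac{42\,d}{\eta}\,\rho(w,w')\qquad\text{for all }w,w'.$$

The map is built by distilling $w$ into a student on about $d/\eta$ fresh inputs. Nearby teachers usually label these inputs identically, and then produce the same student. The rounding is used only in the analysis.

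An algorithm whose output rarely changes generalizes, whatever its hypothesis class.

**Lemma 2.3.** Let $V,V_{-1},\dots,V_{-n}$ be random hypotheses such that $(V_{-i},S_{-i})$ is independent of $Z_i$ for each $i$. Put $q=\frac1n\sum_i\mathbb P(V\ne V_{-i})$. Then $|\mathbb Eg(V)|\le2q$, and for all $t>0$,
$$\mathbb P(|g(V)|\ge t)\le \frac{8q}{t}+2e^{-nt^2/8}.$$

Together the lemmas bound the expected gap of $\pi(W)$ by a multiple of $du/\eta$. Uniform convergence bounds the cost of rounding by about $\sqrt{d\eta\log(e/\eta)/n}$. Balancing these two terms produces the cube root.

**Remark 2.1.** An additive term of order $d/n$ is necessary. Let $X$ be uniform on $m$ points, let all labels be 1, and output the indicator of the first $d$ training inputs. The class has VC dimension at most $d$, while $U\le2/m$ and $G\ge d/n-d/m$. Now let $m\to\infty$.

**Remark 2.2.** The proof uses only the independence of $(W_{-i},S_{-i})$ from $Z_i$. It therefore applies when $Z_i$ is replaced by an independent copy instead of being removed. Thus one may take $u=\beta_1^2$, where $\beta_1$ is the test-stability of Harutyunyan (2023, Section 4.4.3).

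## 3 A useful lemma

Both of our main constructions need a lower bound on the number of empirical sums that are unusually large.

**Lemma 3.1.** Let $\varphi_1,\dots,\varphi_K$ be $[-1,1]$-valued functions of an example, with mean zero, variance $\sigma^2$, and nonpositive pairwise covariances. Suppose $2\le B\le K$ and $n\sigma^2\ge\log B$. With probability at least $c$, at least $cK/B$ indices $v$ satisfy
$$\sum_{i=1}^n\varphi_v(Z_i)\ge\tfrac12\sqrt{n\sigma^2\log B}.$$

*Proof.* We use the second moment method. Let $T_v=\sum_i\varphi_v(Z_i)$ and $\theta=\sqrt{\log B/(n\sigma^2)}\le1$. The function $D_v=\prod_i(1+\theta\varphi_v(Z_i))$ is the density of a product law $P_v$. It satisfies $\mathbb ED_v^2=(1+\theta^2\sigma^2)^n\le B$, and $\mathbb ED_vD_{v'}\le1$ for $v\ne v'$.

Under $P_v$, the sum $T_v$ has mean $m=\sqrt{n\sigma^2\log B}$ and variance at most $2n\sigma^2$. The inequalities of Cantelli and Markov give
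$$P_v(T_v\ge m/2)\ge\frac{\log B}{\log B+8}\ge\frac1{13},\qquad P_v(D_v>26B)\le\frac1{26}.$$
Consequently
$$F=\frac1K\sum_vD_v\,\mathbf 1\{T_v\ge m/2,\ D_v\le26B\}$$
has $\mathbb EF\ge1/26$ and $\mathbb EF^2\le1+B/K\le2$. By the Paley–Zygmund inequality, $F\ge1/52$ with probability at least $c$. On this event at least $K/(52\cdot26B)$ summands are nonzero. ∎

## 4 A matching example

**Theorem 4.1.** Let $0<u\le1/\sqrt{nd}$.

(a) If $\Phi(u)\ge C\tau$, there are a finite class of VC dimension $d$, a distribution with deterministic labels, and a deterministic empirical risk minimizer with $U\le u$ and $\mathbb EG\ge c\,\Phi(u)$.

(b) If $C\tau\le t\le c\sqrt{d/n}$, there are such a class and distribution, and an algorithm with $U\le u$, for which
$$\mathbb P(G\ge t)\ge c\min\Big\{1,\ \frac{d^2u}{nt^3}L\Big(\frac{nt^2}{d}\Big)\Big\}.$$

(c) If $d\ge2$ and $u\ge Cd/n^2$, then for *every* class of VC dimension $d$ there are a distribution and a deterministic empirical risk minimizer with $U\le u$ and $\mathbb EG\ge c\,(d^2u/n)^{1/3}$.

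The learner in the construction makes many small choices between options of equal population risk. An example contributes to the expected gap exactly when its removal overturns one of these choices. Each such reversal is nearly invisible on test inputs.

*Proof.* All three parts use the same structure.

**The construction.** Let $C_{j,b}$, for rows $j\in[k]$ and $b\in[M]$, be disjoint sets of examples, which we call cells. Each has probability $\mu$, where $M\ge2$ and $n\mu\ge2\log M$. Suppose that for every $a\in[M]^k$ a hypothesis $w_a$ errs exactly on $\bigcup_jC_{j,a_j}$, and that changing one coordinate of $a$ moves $w_a$ by $\rho$-distance $2\mu$.

Let $N_{j,b}$ count the training examples in $C_{j,b}$. In each row the algorithm selects the cell with the smallest count, breaking ties by index.

**Unique information is proportional to the gap.** Removing $Z_i$ lowers at most one count. The output changes only if the cell containing $Z_i$ was unselected and becomes selected. Hence
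$$\ell(W_{-i},Z_i)-\ell(W,Z_i)=\mathbf 1\{W\ne W_{-i}\}=\frac{\rho(W,W_{-i})}{2\mu}.\tag{4}$$
Every $w_a$ has risk $k\mu$, so $\mathbb E\,\ell(W_{-i},Z_i)=k\mu=R(W)$. Averaging (4) gives
$$U=2\mu\,\mathbb EG.\tag{5}$$

**The size of the gap.** We have $nG=\sum_j\max_b(n\mu-N_{j,b})$. For $\theta\ge0$, a binomial count satisfies $\mathbb Ee^{\theta(n\mu-N_{j,b})}\le e^{n\mu\theta^2/2}$. Each maximum therefore has mean at most $\sqrt{2n\mu\log M}$.

For the reverse inequality, fix $j$ and put
$$\varphi_b=\frac1M\sum_{b'}\mathbf 1_{C_{j,b'}}-\mathbf 1_{C_{j,b}}.$$
These functions have mean zero, variance $\mu(1-1/M)\ge\mu/2$, and covariances $-\mu/M$. The variable $\max_b\sum_i\varphi_b(Z_i)$ is nonnegative and has the same mean as $\max_b(n\mu-N_{j,b})$. Lemma 3.1 with $K=B=M$ now yields
$$\mathbb EG\asymp k\sqrt{\frac{\mu\log M}{n}}.\tag{6}$$

Replacing $Z_i$ by an independent copy $Z_i'$ increases the minimal number of training errors by at most $\ell(W,Z_i')$. The one-sided Efron–Stein inequality gives $\operatorname{Var}G\le k\mu/n\lesssim(\mathbb EG)^2$. By Cantelli's inequality,
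$$\mathbb P(G\ge\mathbb EG/2)\ge c.\tag{7}$$

**(a).** Let $X$ be uniform on $[d]\times[M]$ and let all labels be 0. Let $w_a$ predict 1 exactly at the points $(j,a_j)$. This class has VC dimension $d$ and fits the construction with $k=d$ and $\mu=1/(dM)$.

Take any $t\in[7\tau,\sqrt{d/n}]$, put $x=nt^2/d$, and choose $M=\lceil L(x)/x\rceil$. Then $2\le M\le2L(x)/x$ and $L(x)/3\le\log M\le3L(x)$. Since $x\ge49(d/n)\log^2(en/d)$, we have $L(x)\le2\log(en/d)$ and
$$2M\log M\le 12L(x)^2/x\le n/d.$$
This is the required condition $n\mu\ge2\log M$. From (5)–(7), for an absolute $c_1\in(0,1]$,
$$\mathbb EG\asymp t,\qquad \mathbb P(G\ge c_1t)\ge c_1,\qquad U\asymp\frac{nt^3}{d^2L(x)}.\tag{8}$$

Now set $s=u\sqrt{nd}\le1$ and $t=\kappa\Phi(u)$, with a constant $\kappa\le1/2$. Using $sL(s)\le2\sqrt s$, we get $x=\kappa^2(sL(s))^{2/3}\le s^{1/3}$. Thus $t\le\sqrt{d/n}$ and $L(x)\ge L(s)/3$, so (8) gives $U\lesssim\kappa^3u$. Choose $\kappa$ small enough that $U\le u$. The condition $t\ge7\tau$ holds once $C\ge7/\kappa$.

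**(b).** Apply (8) with $t/c_1$ in place of $t$, and call the resulting information $U_0$. Then $U_0\asymp nt^3/(d^2L(nt^2/d))$. Let the seed select this algorithm with probability $\min\{1,u/U_0\}$, and a fixed hypothesis otherwise.

**(c).** Let $x_0,\dots,x_{d-1}$ be shattered. Take $k=d-1$ and $M=2$, with cells $\{(x_j,0)\}$ and $\{(x_j,1)\}$ in row $j$. Put the remaining mass on $(x_0,0)$. For each labeling of $x_1,\dots,x_{d-1}$, fix a hypothesis that realizes it and vanishes at $x_0$. The algorithm then minimizes empirical risk over the whole class.

Set $\mu=\kappa(nu^2/d^2)^{1/3}$ with $\kappa\le1/2$. The upper limit on $u$ gives $2k\mu\le1$. The lower limit gives $n\mu\ge2\log2$ when $C$ is large in terms of $\kappa$. By (5) and (6),
$$U\asymp\kappa^{3/2}u,\qquad \mathbb EG\asymp\sqrt\kappa\,(d^2u/n)^{1/3}.$$
A small constant $\kappa$ completes the proof. ∎

**Corollary 4.2.** The supremum of $|\mathbb EG|$ over classes of VC dimension at most $d$, distributions, and algorithms with $U\le u$ is of order
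$$\min\big\{\Phi(u),\sqrt{d/n}\big\}$$
whenever $\Phi(u)\ge C\tau$. For smaller $u>0$ it lies between constant multiples of $d/n$ and $\tau$.

*Proof.* The upper bounds are (1) and uniform convergence. For the lower bounds, apply Theorem 4.1(a) at $\min\{u,1/\sqrt{nd}\}$. If its hypothesis fails, then either $\Phi(u)<C\tau$ or $n/d$ is bounded, and Remark 2.1 suffices. ∎

The threshold in the corollary corresponds to $u\asymp d\log^2(en/d)/n^2$.

A constant classifier with fair-coin labels shows that the terms $1/n$ in (2) and $e^{-\Theta(nt^2)}$ in (3) are needed. Together with parts (a) and (b), this makes both bounds optimal in the stated ranges. In particular, the dependence of a single-draw bound on the failure probability $\delta$ is $\delta^{-1/3}$, up to the logarithm, until uniform convergence takes over.

**Remark 4.1.** The logarithm is needed even for linear classifiers. In part (a), $w_a(j,b)=\mathbf 1\{\frac12-(b-a_j)^2>0\}$, which is a halfspace in the $3d$ features $e_j\otimes(1,b,b^2)$.

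## 5 Implications for stability bounds

Stability bounds on the generalization gap use the change of prediction at the removed example,
$$U_{\rm self}=\frac1n\sum_{i=1}^n\mathbb P\big(W(X_i)\ne W_{-i}(X_i)\big).$$
This is the leave-one-out form of the squared self-stability $\beta^2$ of Harutyunyan (2023, Section 4.4.3), where its relation to $n\beta_1^2$ is left undetermined.

**Proposition 5.1.** If $U\le u$, then $U_{\rm self}\lesssim\sqrt{du}+\tau$. Conversely, for every $u\in(0,1/d]$ there are a class of VC dimension $d$, a distribution, and a deterministic algorithm with $U=u$ and $U_{\rm self}=\sqrt{du}$.

As in Remark 2.2, the upper bound also holds with replacement. For a permutation-invariant classifier, it bounds $\beta^2$ by the geometric mean of $n\beta_1^2$ and $d/n$, up to a constant factor and the term $\tau$.

One might try to prove Theorem 2.1 by bounding the gap through $U_{\rm self}$, and then $U_{\rm self}$ through $U$. The first step is tight, because (4) gives $\mathbb EG=U_{\rm self}$ in our example. The second is tight by the proposition. This route therefore stops at $\sqrt{du}$. Theorem 2.1 shows that no algorithm is extremal for both steps when $\sqrt{du}\gg\Phi(u)+\tau$.

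## 6 The case of stochastic algorithms

Averaging over the seed can only decrease F-SI, since $\bar U\le U$ by Jensen's inequality. We now determine what the smaller quantity certifies.

Let $\mathcal K$ be the set of means of probability distributions on $\mathcal W$. With independent uniform signs $\varepsilon_i$, define its local Rademacher complexity
$$\mathfrak R(r)=\sup_{p_0\in\mathcal K}\ \mathbb E\sup_{p\in\mathcal K:\ \|p-p_0\|\le r}\ \frac1n\sum_{i=1}^n\varepsilon_i\,(p-p_0)(X_i).$$
For $\bar U$, concentration followed by localization is optimal for each class and each input distribution separately.

**Theorem 6.1.** Fix $\mathcal W$, $P_X$ and $u>0$. Taking the supremum over label distributions and algorithms with $\bar U\le u$,
$$\tfrac14\,\mathfrak R(\sqrt{nu})\ \le\ \sup|\mathbb EG|\ \lesssim\ \mathfrak R(\sqrt{nu})+\frac1n .$$

The ball now lies in the convex hull of the class, where shrinking the radius helps much less.

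**Theorem 6.2.** Let $0<u\le1/n$. Every algorithm with $\bar U\le u$ satisfies
$$|\mathbb EG|\lesssim\sqrt{\frac dn}\,(nu)^{\frac1{2d+2}}+\Big(\frac dn\Big)^{\frac{d+1}{2d+1}}.$$
Conversely, there are a finite class of VC dimension at most $d$, a distribution, and an algorithm with $\bar U\le u$ such that
$$\mathbb EG\gtrsim\sqrt{\frac dn}\,(nu)^{\frac1{2d+2}}.$$

The two bounds match, with constants independent of $d$, whenever $nu\ge(d/n)^{(d+1)/(2d+1)}$. The lower bound holds without this restriction. At $u=2^{-d}/n$ it already has the order $\sqrt{d/n}$ of uniform convergence. Once $d\ge\log n$, the same is true at $u=n^{-a}$ for every fixed $a\ge1$, with a constant depending on $a$. In that regime polynomially small seed-averaged F-SI gives no improvement in the rate, whereas fixed-seed F-SI below $n^{-2}$ brings the expected gap down to order $\tau$.

## 7 Related work

**Stability and capacity.** For the 0-1 loss, $U$ is the classical hypothesis stability, which controls the error of the leave-one-out estimate (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Kearns and Ron (1999) combine stability with VC dimension to study that estimate, and Nachum et al. (2026) prove lower bounds for cross-validation. Our results concern the training error, which hypothesis stability alone does not control. Caponnetto and Rakhlin (2006) study the converse question of when empirical risk minimization is stable.

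The closest earlier work is Liu et al. (2017), who localize Rademacher complexity around the mean output of a linear learner that is uniformly stable in norm. Foster et al. (2019) combine stability and complexity for data-dependent classes. The upper half of Theorem 6.1 adapts the argument of Liu et al. Its lower half uses the fact that subsampling stabilizes any rule with bounded values in a Hilbert space (Soloff et al., 2024).

**Information-theoretic bounds.** Leave-one-out conditional mutual information (Haghifam et al., 2022; Rammal et al., 2022) includes the behavior on the held-out example, which F-SI does not see. Hanneke and Wang (2026) study how little information a good learner for a VC class needs. We ask what a given amount of information implies for every learner.

**Techniques.** Bounding the gap of a model through a student is the idea of Hsu et al. (2021). Lemma 2.2 combines the one-inclusion predictor, whose use for the geometry of VC classes goes back to Haussler (1995), with the repeated trials and random radii of metric partitioning (Charikar et al., 1998; Calinescu et al., 2001). Lemma 2.3 follows the pattern of Stein's method for concentration (Chatterjee, 2007).

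The exponent in Theorem 6.2 reflects the known entropy of convex hulls (Ball and Pajor, 1990). To obtain absolute constants, we combine the projection argument of Bousquet et al. (2002) with chaining and Šidák's inequality as they are used in discrepancy theory (Matoušek, 1995; Giannopoulos, 1997).

## 8 Conclusion

Under a capacity constraint, unique information measured only on test inputs does control overfitting. With a fixed seed the optimal dependence is a cube root, and empirical risk minimization can already be the worst case. Averaging over the seed can hide almost all of the evidence.

Two ranges are not settled here. When $\Phi(u)\lesssim\tau$, our fixed-seed bounds differ by a factor $\log(en/d)$. When $nu<(d/n)^{(d+1)/(2d+1)}$, Theorem 6.1 still characterizes the seed-averaged problem, but we have not evaluated its worst case over VC classes. Our results also concern binary predictions only.

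## Appendix A Proofs

We use textbook inequalities by name (see Boucheron et al., 2013), together with the following results. Here $P_n$ denotes the empirical measure.

**Fact A.1** (Haussler et al., 1994). There is a rule that turns a sequence $T$ of $m$ inputs and their labels $w|_T$ into a classifier $f_{T,w}$ such that $\mathbb E_{T\sim P_X^m}\,\rho(w,f_{T,w})\le2d/(m+1)$ for every $w\in\mathcal W$.

**Fact A.2** (Haussler, 1995). For every distribution $Q$ on $\mathcal X$ and $\delta\in(0,1]$, the class $\mathcal W$ contains an $L_2(Q)$ $\delta$-net of size at most $e(d+1)(2e/\delta^2)^d\le(6/\delta)^{2d}$.

**Fact A.3** (van der Vaart and Wellner, 2011, Theorem 2.1 and inequality (1.1), with envelope 1). Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions with $L_2(Q)$ covering numbers at most $(12/\delta)^{4d}$ for all $Q$ and $\delta\le1$. If $Pf^2\le\eta\le1$ for all $f\in\mathcal F$, then
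$$\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\lesssim\psi(\eta):=\sqrt{\frac{d\eta\log(e/\eta)}{n}}+\frac{d\log(e/\eta)}{n}.$$
By Fact A.2, the covering condition holds for losses, for differences of two losses, and for the functions $|w-w'|$.

**Fact A.4** (Šidák, 1967). Centered jointly Gaussian variables $\gamma_j$ satisfy $\mathbb P(|\gamma_j|\le b_j\ \forall j)\ge\prod_j\mathbb P(|\gamma_j|\le b_j)$.

**Fact A.5** (Ledoux and Talagrand, 1991, Theorem 6.20). If $D$ is the norm of a sum of independent centered random vectors in a Banach space, each of norm at most $b$, then $(\mathbb ED^2)^{1/2}\lesssim\mathbb ED+b$.

### A.1 Proof of Lemma 2.2

Let $m=\lceil16d/\eta\rceil\le17d/\eta$. For rounds $k=1,2,\dots$, draw independently $T_k\sim P_X^m$ and $r_k$ uniform on $[\eta/4,\eta/2]$. Round $k$ *accepts* $w$ if $\rho(w,f_{T_k,w})\le r_k$. By Fact A.1 and Markov's inequality, this has probability at least $1/2$. Almost surely every $w$ is accepted in some round.

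The *key* of $w$ is $(k,w|_{T_k})$, where $k$ is the first round that accepts it. Let $\pi(w)$ be the first hypothesis with the same key, in a fixed enumeration of $\mathcal W$. Hypotheses with a common key are within $r_k$ of a common student, so $\rho(w,\pi(w))\le\eta$.

Fix $w,w'$ and write $\rho=\rho(w,w')$. Call a round *bad* if the two hypotheses disagree on $T_k$ or exactly one of them is accepted. They disagree on $T_k$ with probability at most $m\rho$. If they agree, their students coincide, and their distances to that student differ by at most $\rho$. The radius $r_k$ separates these distances with probability at most $4\rho/\eta$. A round is therefore bad with probability at most $21d\rho/\eta$.

If the keys differ, the first round accepting either hypothesis is bad, and all earlier rounds reject $w$. By independence of the rounds,
$$\mathbb P(\pi(w)\ne\pi(w'))\le\sum_{k\ge1}2^{-(k-1)}\cdot\frac{21d\rho}{\eta}=\frac{42d\rho}{\eta}.\qquad∎$$

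### A.2 Proof of Lemma 2.3

Put $a_i=R(V)-\ell(V,Z_i)$ and $a_i'=R(V_{-i})-\ell(V_{-i},Z_i)$, both in $[-1,1]$. Let
$$H=g(V)=\frac1n\sum_ia_i,\qquad H_i=\frac1n\sum_{j\ne i}\big(R(V_{-i})-\ell(V_{-i},Z_j)\big).$$
For any $\phi:\mathbb R\to[0,1]$, independence gives $\mathbb E[a_i'\phi(H_i)]=0$. When $V=V_{-i}$, we have $a_i=a_i'$ and $|H-H_i|\le1/n$. Therefore
$$\big|\mathbb E[H\phi(H)]\big|\le2q+\mathbb E\sup_{|y|\le1/n}|\phi(H)-\phi(H+y)|.$$
Taking $\phi\equiv1$ proves the first claim.

For the tail bound we may assume $t\le1$ and $nt^2\ge3$, since it is trivial otherwise. Let $\theta=nt/4$ and $\phi(y)=\min\{1,e^{\theta(y-t)}\}$. As $\log\phi$ is $\theta$-Lipschitz, the supremum above is at most $(e^{t/4}-1)\phi(H)\le(t/2)\phi(H)$. Thus $\mathbb E[(H-t/2)\phi(H)]\le2q$.

Using $\sup_{z\ge0}ze^{-\theta z}=1/(e\theta)$, we have for every real $y$
$$(y-t/2)\phi(y)\ge\frac t2\,\mathbf 1\{y\ge t\}-\frac{e^{-\theta t/2}}{e\theta}.$$
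It follows that
$$\mathbb P(H\ge t)\le\frac{4q}{t}+\frac{8}{e\,nt^2}e^{-nt^2/8}\le\frac{4q}{t}+e^{-nt^2/8}.$$
The same argument applies to $-H$. ∎

### A.3 Proof of Theorem 2.1

Let $t\ge C_0\tau$, with $C_0\ge1$ chosen below, and put $x=nt^2/d$. We first prove (3) and
$$|\mathbb EG|\le\frac t2+C\,\frac{d^2uL(x)}{nt^2}.\tag{9}$$

Fact A.3 with $\eta=1$ gives $\mathbb E\sup_w|g(w)|\lesssim\sqrt{d/n}$. This is at most $t/2$ when $x\ge C_1$, for an absolute $C_1\ge1$. In that case (9) is immediate and (3) follows from McDiarmid's inequality. Assume from now on that $x<C_1$.

**Choosing the scale.** Set $\eta=\kappa x/L(x)$ with $\kappa\le1/C_1$, so that $\eta\le1$. Define
$$\Delta=\sup_{\rho(w,w')\le\eta}|g(w)-g(w')|.$$
The difference of the losses of $w$ and $w'$ has second moment $\rho(w,w')$, so $\mathbb E\Delta\lesssim\psi(\eta)$.

We have $\log(e/\eta)\le3\log(e/\kappa)L(x)$. Also $x\ge d/n$, which gives $L(x)\le2\log(en/d)$. Hence
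$$\psi(\eta)\le t\sqrt{3\kappa\log(e/\kappa)}+6\log(e/\kappa)\,\tau.$$
Choosing first $\kappa$ small and then $C_0$ large ensures $\mathbb E\Delta\le t/4$. Changing one example moves $\Delta$ by at most $2/n$, so McDiarmid's inequality gives $\mathbb P(\Delta\ge t/2)\le e^{-nt^2/32}$.

**Rounding.** Draw $\pi$ from Lemma 2.2 independently of everything else. Put $V=\pi(W)$ and $V_{-i}=\pi(W_{-i})$. Lemma 2.3 applies with
$$q\le\frac{42du}{\eta}\lesssim\frac{d^2uL(x)}{nt^2}.$$
Since $|G-g(V)|\le\Delta$, we obtain
$$|\mathbb EG|\le \frac t4+2q,\qquad \mathbb P(|G|\ge t)\le\frac{16q}{t}+3e^{-nt^2/32}.$$
These imply (9) and (3).

**Moments.** Let $t_0=\max\{\Phi(u),C_0\tau\}$ and $s=u\sqrt{nd}$. For $t\ge t_0$ we have $x\ge(sL(s))^{2/3}\ge s^{2/3}$, and so $L(x)\le2L(s)$. Thus $d^2uL(x)/n\le2t_0^3$. Taking $t=t_0$ in (9) proves (1). Integrating (3) gives
$$\mathbb EG^2\le t_0^2+\int_{t_0}^\infty2t\Big(\frac{Ct_0^3}{t^3}+3e^{-nt^2/32}\Big)dt\lesssim t_0^2+\frac1n,$$
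which is (2). ∎

### A.4 Proof of Proposition 5.1

We may assume $du\le1$. Round at scale $\eta=\max\{\sqrt{du},d/n\}$, and compare predictions at $X_i$ along the chain $W,\pi(W),\pi(W_{-i}),W_{-i}$. Averaged over $i$, the three disagreement probabilities are at most:

- $\eta+C\psi(\eta)$, by Fact A.3 applied to the functions $|w-w'|$ with $\rho(w,w')\le\eta$;
- $42du/\eta$, by Lemma 2.2;
- $\eta$, because $X_i$ is independent of $(W_{-i},\pi)$.

Since $\eta\ge d/n$, we have $\psi(\eta)\lesssim\eta+\tau$. This proves the upper bound.

For the converse, give $d$ inputs mass $\mu=\sqrt{u/d}\le1/d$ each, and put the remaining mass on an input where the prediction is always 0. At each of the $d$ inputs, predict the parity of its number of occurrences in the sample. Removing an occurrence flips that prediction and no other. Hence $U_{\rm self}=d\mu$ and $U=d\mu^2$. ∎

### A.5 Proof of Theorem 6.1

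Write $r=\sqrt{nu}$. The expected loss of a random classifier with mean $p$ is $y-(2y-1)p(x)$. Thus $g$ extends to an affine function on $\mathcal K$, and $\mathbb EG=\mathbb Eg(p_S)$.

**Upper bound.** Let $p_0=\mathbb Ep_S\in\mathcal K$, so that $\mathbb Eg(p_0)=0$. The Efron–Stein inequality, applied at each input, gives $\mathbb E\|p_S-p_0\|^2\le n\bar U\le r^2$. Put
$$D=\sup_{p\in\mathcal K:\ \|p-p_0\|\le r}|g(p)-g(p_0)|.$$
Both one-sided suprema are nonnegative, and symmetrization bounds the mean of each by $2\mathfrak R(r)$. The factors $2Y_i-1$ are absorbed by the random signs. Fact A.5 then gives $(\mathbb ED^2)^{1/2}\lesssim\mathfrak R(r)+1/n$.

By convexity of $\mathcal K$,
$$|g(p_S)-g(p_0)|\le\max\{1,\|p_S-p_0\|/r\}\,D.$$
The first factor has second moment at most 2, so the Cauchy–Schwarz inequality finishes this direction.

**Lower bound.** Let the labels be independent fair coins and put $\varepsilon_i=2Y_i-1$. Then $\mathbb EG=\frac1n\sum_i\mathbb E[\varepsilon_ip_S(X_i)]$.

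Fix $p_0\in\mathcal K$ and let $\mathcal F=\{p-p_0:p\in\mathcal K,\ \|p-p_0\|\le r\}$, which contains 0. For every finite sample $s$, choose $f_s\in\mathcal F$ attaining at least half of $\sup_{f\in\mathcal F}\sum_{(x,y)\in s}(2y-1)f(x)$. The algorithm keeps each example independently with probability $1/2$. With $J$ the set of retained indices, it outputs a random hypothesis with mean $p_0+f_{S_J}$.

Let $\chi_i=2\cdot\mathbf 1\{i\in J\}-1$. Running the algorithm on $S_{-i}$ amounts to conditioning on $i\notin J$, so
$$p_S-p_{S_{-i}}=\mathbb E_J[\chi_if_{S_J}].$$
The $\chi_i$ are orthonormal. Bessel's inequality gives $\sum_i\|p_S-p_{S_{-i}}\|^2\le\mathbb E_J\|f_{S_J}\|^2\le r^2$, and hence $\bar U\le u$.

The function $p_0$ and the examples outside $J$ contribute zero to $\mathbb EG$. Therefore
$$n\,\mathbb EG\ge\frac12\,\mathbb E\sup_{f\in\mathcal F}\sum_{i\in J}\varepsilon_if(X_i)\ge\frac14\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_if(X_i).$$
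The last step uses that $J$ and its complement have the same law. Take the supremum over $p_0$. ∎

### A.6 Proof of Theorem 6.2

We begin with a bound on Gaussian widths. Here $|\cdot|$ is the Euclidean norm.

**Lemma A.6.** Let $H\subset\mathbb R^n$ be finite with diameter at most 1. Suppose that it contains a $\delta$-net of size at most $(6/\delta)^{2d}$ for every $\delta\in(0,1]$. For a standard Gaussian vector $\gamma$ and $a>0$,
$$\mathbb E\sup\big\{\langle\gamma,f\rangle:\ f\in\operatorname{conv}H-\operatorname{conv}H,\ |f|\le a\big\}\lesssim\sqrt d\;a^{1/(d+1)}.$$

*Proof.* Let $\delta=6a^{1/(d+1)}$. If $\delta>1$, Dudley's entropy integral bounds the left side by $C\sqrt d$, which suffices.

Otherwise put $M=(6/\delta)^{2d}$, and take $2^{-k}\delta$-nets $H_k$ of size at most $M4^{kd}$. For large $k$ we have $H_k=H$. Link each point of $H_k$ to a nearest point of $H_{k-1}$, and let $E_k$ be the set of the resulting differences. Every $h\in H$ is a point of $H_0$ plus one element from each of finitely many $E_k$. There are at most $M4^{kd}$ elements in $E_k$, each of norm at most $2^{1-k}\delta$.

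Let $\Pi$ be the orthogonal projection onto the span of $H_0$. Consider the closed convex set
$$\mathcal C=\big\{z:\ |\langle z,(I-\Pi)v\rangle|\le3\sqrt{kd}\;2^{1-k}\delta\ \text{ for all }k\ge1,\ v\in E_k\big\}.$$
A constraint at level $k$ fails for $\gamma$ with probability at most $8^{-kd}$. By Fact A.4,
$$\mathbb P(\gamma\in\mathcal C)\ge\prod_{k\ge1}(1-8^{-kd})^{M4^{kd}}\ge e^{-2M}.$$
The distance to $\mathcal C$ is 1-Lipschitz. Gaussian concentration bounds the same probability above by $\exp(-(\mathbb E\operatorname{dist}(\gamma,\mathcal C))^2/2)$. Hence $\mathbb E\operatorname{dist}(\gamma,\mathcal C)\le2\sqrt M$.

Let $z$ be the point of $\mathcal C$ nearest to $\gamma$. Summing the constraints gives $|\langle z,(I-\Pi)h\rangle|\lesssim\sqrt d\,\delta$ for every $h\in H$. For any admissible $f$,
$$\begin{aligned}\langle\gamma,f\rangle&=\langle\Pi\gamma,f\rangle+\langle\gamma-z,(I-\Pi)f\rangle+\langle z,(I-\Pi)f\rangle\\&\le a|\Pi\gamma|+a|\gamma-z|+C\sqrt d\,\delta.\end{aligned}$$
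The right side has mean at most $3a\sqrt M+C\sqrt d\,\delta$, and $a\sqrt M=a^{1/(d+1)}$. ∎

**Upper bound.** Let $r=\sqrt{nu}$. Fix $p_0$, define $\mathcal F$ as in Section A.5, and let $\mathfrak R_0=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(X_i)$. The empirical radius $a$, defined by $a^2=\sup_{f\in\mathcal F}P_nf^2$, satisfies
$$\mathbb Ea^2\le r^2+4\mathfrak R_0,$$
by symmetrization and contraction, since $|f|\le1$.

Condition on the inputs and apply Lemma A.6 to the vectors $(w(X_i)/\sqrt n)_{i\le n}$. Fact A.2 supplies the nets. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, so Jensen's inequality gives
$$\mathfrak R_0\lesssim\sqrt{d/n}\,\big(r^2+4\mathfrak R_0\big)^{1/(2d+2)}.$$
If $\mathfrak R_0\le r^2$, this yields $\mathfrak R_0\lesssim\sqrt{d/n}\,r^{1/(d+1)}$. Otherwise it yields $\mathfrak R_0\lesssim(d/n)^{(d+1)/(2d+1)}$. Theorem 6.1 completes the upper bound, since the latter term dominates $1/n$.

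**Lower bound.** For a prime $q$, let $X$ be uniform on $\mathbb F_q^{d-1}\times\mathbb F_q$. Let the hypotheses $w_v$ be the indicators of the graphs of the $q^d$ affine functions $v:\mathbb F_q^{d-1}\to\mathbb F_q$.

This class has VC dimension at most $d$. Indeed, a shattered set of $d+1$ points would lie on one graph, an affine space of dimension $d-1$. One point would then be an affine combination of the others, and every graph containing the others would contain it.

The uniform mixture of the class is $p_0\equiv1/q$. Two distinct graphs intersect in a set of mass $0$ or $1/q^2$. The functions
$$\varphi_v(x,\varepsilon)=\varepsilon\,(w_v(x)-1/q)$$
therefore have mean zero, variance $\sigma^2\in[1/(2q),1/q]$, and nonpositive covariances.

Suppose $q\le n/(2d)$. Lemma 3.1 applies with $K=q^d$ and $B=2^d$. On its event, let $p$ be the average of the hypotheses with large sums, of which there are at least $c(q/2)^d$. Using the nonpositive covariances again,
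$$\|p-p_0\|^2\le\frac{2^d}{c\,q^{d+1}}\le\Big(\frac{C_2}{q}\Big)^{d+1},\qquad\frac1n\sum_i\varepsilon_i(p-p_0)(X_i)\gtrsim\sqrt{\frac d{nq}},$$
for an absolute $C_2\ge2$.

By Bertrand's postulate, choose $q$ between $C_2r^{-2/(d+1)}$ and twice that value. Then $\|p-p_0\|\le r$. The inner supremum defining $\mathfrak R(r)$ is always nonnegative, so
$$\mathfrak R(r)\gtrsim\sqrt{\frac d{nq}}\asymp\sqrt{\frac dn}\;r^{1/(d+1)}.$$
Theorem 6.1 provides the algorithm. If this prime instead exceeds $n/(2d)$, the claimed lower bound is at most a constant times $d/n$, and the example of Remark 2.1 attains it. ∎
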